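# Covariance graphs of g-faithful Gaussian distributions: the decomposable and outerplanar cases

Claude

*Autonomous unpublished manuscript*

**Résumé :** Une loi est $g$-fidèle si son graphe de concentration représente toutes ses indépendances, sauf peut-être certaines indépendances marginales. Nous cherchons les graphes de covariance alors possibles, pour une loi gaussienne régulière dont le graphe de concentration $G$ est connexe et a $n\ge3$ sommets. Si $G$ est décomposable, ce sont exactement les complémentaires des couplages dont aucune paire ne contient un point d'articulation de $G$ ni n'est séparée par un tel point. Pour les graphes planaires extérieurs, 2-connexes et de degré maximal au plus 6, le problème est $\exists\mathbb R$-difficile. Dans cette classe, certains couples réalisables imposent une corrélation partielle non nulle doublement exponentiellement petite en $n$.

**Abstract :** A distribution is $g$-faithful if its concentration graph represents all its independences, except possibly some marginal ones. We ask which covariance graphs are then possible, for a regular Gaussian distribution whose concentration graph $G$ is connected and has $n\ge3$ vertices. When $G$ is decomposable, they are exactly the complements of the matchings in which no pair contains, or is separated by, a cut vertex of $G$. For 2-connected outerplanar graphs of maximum degree at most 6, the question is hard for the existential theory of the reals. In the latter class, some realizable pairs of graphs force a nonzero partial correlation that is doubly exponentially small in $n$.

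**Key Words :** Gaussian graphical models, faithfulness, covariance graphs, concentration graphs, decomposable graphs, existential theory of the reals

When a gene network is estimated from few samples, one often tests only independences with small conditioning sets (see Wille and Bühlmann (2006)). The results are turned into a graph through the *faithfulness* assumption, which excludes independences caused by cancellation between paths. Malouche and Rajaratnam [11] weakened this assumption by tolerating cancellations when the conditioning set is empty. The covariance graph then carries information of its own, and they gave necessary conditions relating it to the concentration graph. We study the converse question for Gaussian distributions: which pairs of graphs actually occur?

Let $\mathbf X=(X_v,\ v\in V)$ be a centered Gaussian vector with positive definite covariance matrix $\Sigma$. Put $K=\Sigma^{-1}$ and $n=|V|$. The *covariance graph* $G_0$ joins $u$ and $v$ when $\Sigma_{uv}\ne0$. We describe it by its set of missing edges,
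$$M=\{uv:\ \Sigma_{uv}=0\}.$$
The *concentration graph* $G$ joins $u$ and $v$ when $K_{uv}\ne0$.

Write $\Sigma_{kl|S}$ for the covariance of $X_k$ and $X_l$ given $\mathbf X_S$. It vanishes when $S$ separates $k$ from $l$ in $G$. A triple $(k,l,S)$, with $k\neq l$ outside $S$, is *active* if $S$ does not separate them. The distribution is *faithful* if $\Sigma_{kl|S}\ne0$ for every active triple. It is *$g$-faithful* if this holds for every active triple with $S\ne\emptyset$. The dual assumption of [11], $g_0$-faithfulness, is $g$-faithfulness of the Gaussian distribution with covariance matrix $K$. All our results therefore apply to it with $G$ and $G_0$ exchanged.

We call $(G,M)$ *realizable* if it arises from a $g$-faithful regular Gaussian distribution. If $G$ is disconnected, $g$-faithfulness is the same as faithfulness, because conditioning on a vertex of another component changes nothing. So we take $G$ connected and $n\ge3$. The pair $(G,M)$ then prescribes the whole independence structure: the separations of $G$, the marginal independences in $M$, and nothing else.

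Lněnička and Matúš (2007) showed that $(G,\emptyset)$ is always realizable, and classified the Gaussian independence structures on four variables. For a tree, $M=\emptyset$ is the only possibility (Becker *et al.* (2005); see Malouche *et al.* (2013) for the dual statement). Boege *et al.* (2021) studied simultaneous zeros in $\Sigma$ and $K$, without excluding further independences. Drton *et al.* (2024) studied the consequences of adding one independence to a directed acyclic model.

The closest complexity result is due to Boege (2021). Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the solvability of real polynomial systems, and that it contains NP. Boege proved that satisfying a list of Gaussian independence and dependence constraints is $\exists\mathbb R$-complete. His encoding leaves most statements unspecified. It also makes single variables marginally independent of several others, which $g$-faithfulness forbids on a connected graph.

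We show that hardness persists for fully specified structures that differ from an outerplanar graphical model only by disjoint pairs of independent variables. For decomposable graphs, which are those with no induced cycle of length at least four, we give a complete criterion instead. Call $M$ *admissible* for $G$ if it is a matching in which no pair contains a cut vertex of $G$ and no pair is separated by one.

**Theorem 1.** Let $G$ be a connected graph with at least three vertices.

i. If $(G,M)$ is realizable, then $M$ is admissible.

ii. If $G$ is decomposable, then $(G,M)$ is realizable for every admissible $M$.

iii. If $G$ is not decomposable, it has a connected induced subgraph $G'$ with an admissible matching $M'$ such that $(G',M')$ is not realizable.

**Theorem 2.** Deciding whether $(G,M)$ is realizable is $\exists\mathbb R$-hard. This holds even when $G$ is 2-connected, outerplanar and of maximum degree at most 6, and $M$ is a matching, hence admissible.

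**Theorem 3.** There are a constant $\kappa>0$ and realizable pairs $(G,M)$ in the class of Theorem 2, with $n$ arbitrarily large, having the following property. Every regular Gaussian distribution with this $G$ and this $M$ has a partial correlation $\rho$, given two variables, such that
$$0<|\rho|<2^{-2^{\kappa n}}.$$

Unless $\mathrm{NP}=\exists\mathbb R$, Theorem 2 rules out any criterion for outerplanar graphs with certificates checkable in polynomial time. Theorem 3 limits strong faithfulness, that is, a lower bound on the nonzero partial correlations (see Uhler *et al.* (2013)). By contrast, when $M=\emptyset$ they can always be kept at least $(2n)^{-n}$, as shown below.

Encoding arithmetic in projective configurations goes back to von Staudt and Mnëv, and repeated squaring was used to force doubly exponential precision by Goodman *et al.* (1990); see Matoušek (2014). Our mechanism is that partial correlations along a path are cross-ratios, and that four disjoint marginal independences carry a cross-ratio from one path to another.

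We begin the proofs with standard facts (see Lauritzen (1996)). Let $\mathcal L(G)$ be the set of positive definite $\Sigma$ whose inverse vanishes on the non-edges of $G$. Let $\mathcal L(G,M)$ be the subset where $\Sigma$ vanishes exactly on $M$. The number $\Sigma_{kl|S}$ is an entry of $(K_{V\setminus S,V\setminus S})^{-1}$, and
$$\Sigma_{kl|S\cup\{c\}}=\Sigma_{kl|S}-\frac{\Sigma_{kc|S}\,\Sigma_{lc|S}}{\Sigma_{cc|S}}.\tag{1}$$

Marginalizing out $v$ maps $\mathcal L(G)$ into the model of the graph obtained by deleting $v$ and completing its neighbourhood $C$. If $C$ is already complete, $v$ is *simplicial*. In that case $\Sigma\in\mathcal L(G)$ if and only if the marginal lies in $\mathcal L(G-v)$ and
$$X_v=\lambda\cdot\mathbf X_C+\varepsilon_v,\tag{2}$$
where $\varepsilon_v$ has variance $\sigma_v>0$ and is independent of $\mathbf X_{V\setminus\{v\}}$. A decomposable graph is either complete or has two nonadjacent simplicial vertices (Dirac (1961)).

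Let $A_G$ be the adjacency matrix of $G$, and take $K=I-A_G/(2n)$. The Neumann series gives $\Sigma_{kl|S}\ge(2n)^{1-n}$ for every active triple, and all conditional variances are at most 2. This proves the bound $(2n)^{-n}$. Since $\Sigma_{kl|S}$ is rational in $K$, it also shows that the distributions faithful to $G$ are dense in $\mathcal L(G)$.

A point of $\mathcal L(G,M)$ realizes $(G,M)$ as soon as $\Sigma_{kl|S}\ne0$ for all active triples with $S\neq\emptyset$. Indeed, the choice $S=V\setminus\{k,l\}$ shows that every edge of $G$ is present. These are finitely many open conditions, so we can establish their density one at a time.

**Lemma 1.** If $G$ is connected and decomposable, $n\ge3$, and $M$ is admissible, then $\mathcal L(G,M)\ne\emptyset$.

*Proof.* First let $G$ be 2-connected. By deleting simplicial vertices successively, order $V$ so that the first two vertices are adjacent and every later vertex $v$ has two adjacent earlier neighbours $a,b$. Choose pairwise nonparallel unit vectors $p_v\in\mathbb R^2$, with $p_u\cdot p_v=0$ exactly when $uv\in M$.

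Give the first two variables the Gram matrix of their vectors as covariance matrix. For each later $v$, write $p_v=\lambda_ap_a+\lambda_bp_b$ and put
$$X_v=\lambda_aX_a+\lambda_bX_b+\delta\varepsilon_v,$$
with independent standard noise $\varepsilon_v$. If $v$ has an earlier partner $j$ in $M$, replace $\lambda_a$ by $-\lambda_b\Sigma_{bj}/\Sigma_{aj}$, so that $\Sigma_{vj}=0$.

By induction, $\Sigma_{uv}\to p_u\cdot p_v$ as $\delta\to0$. Indeed, $p_a\cdot p_j\ne0$ and $p_v\cdot p_j=0$, so the replaced coefficient tends to $\lambda_a$. For small $\delta>0$ we obtain a point of $\mathcal L(G,M)$.

In general, each pair of $M$ lies in a block of $G$. That block is not a bridge, since a bridge contains a cut vertex. Use the construction on each 2-connected block and any nonzero correlation on each bridge, and normalize the variances to 1. Join the blocks one at a time, conditionally independently given their common cut vertex $c$. Each new covariance has the form $\Sigma_{uc}\Sigma_{cv}$, which is nonzero because $c$ is unmatched. ∎

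**Lemma 2.** Let $G$ be connected and decomposable, $M$ a matching, and $(k,l,S)$ an active triple with $S\ne\emptyset$. Then $\Sigma_{kl|S}\ne0$ on a dense subset of $\mathcal L(G,M)$.

*Proof.* We use induction on $n$, the statement being empty for $n\le2$. Fix $\Sigma\in\mathcal L(G,M)$. Write $M-v$ for $M$ without the pair containing $v$, if there is one.

If $v$ is simplicial, every small perturbation of the marginal within $\mathcal L(G-v,M-v)$ *lifts* to a small perturbation of $\Sigma$ within $\mathcal L(G,M)$. To see this, use (2). If $v$ has a partner $j$, the only equation to restore is $\lambda\cdot\Sigma_{Cj}=0$. The vector $\Sigma_{Cj}$ has no zero entry, so it suffices to adjust one coordinate of $\lambda$.

*Case 1: some simplicial vertex $v$ differs from $k$ and $l$.* The set $T=S\setminus\{v\}$ does not separate $k$ from $l$ in $G-v$. If $v\notin S$, induction and lifting finish the proof. If $v\in S$, then
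$$\Sigma_{kl|S}=\Sigma_{kl|T}-\Sigma_{kv|T}\Sigma_{lv|T}/\Sigma_{vv|T}.$$
When $T=\emptyset$ and $kl\in M$, this is nonzero. Otherwise we may assume $\Sigma_{kl|T}\ne0$, by induction and lifting if $T\ne\emptyset$. Only the denominator depends on $\sigma_v$, so the expression vanishes for at most one value of $\sigma_v$.

*Case 2: there is no such vertex.* Then $k$ and $l$ are simplicial and nonadjacent. Write (2) for $v=k$. We have $\Sigma_{kl|S}=\lambda\cdot w$, where $w_c=\Sigma_{cl|S}$ for $c\in C\setminus S$ and $w_c=0$ for $c\in C\cap S$. Some triple $(c,l,S)$ with $c\in C$ is active in $G-k$. By induction and lifting we may thus assume $w\ne0$.

If $k$ is unmatched, we conclude by varying $\lambda$. If $k$ has a partner $j$, then $\lambda$ can vary in an open subset of $\Sigma_{Cj}^{\perp}$. This suffices unless $w$ is a multiple of $\Sigma_{Cj}$, in which case $S\cap C=\emptyset$. Moreover $|C|\ge2$, since otherwise $\lambda=0$ and $k$ would have $n-1$ partners.

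In this remaining situation, choose a simplicial vertex $a\ne l$ of $G-k$. It lies in $C$, since otherwise it would be simplicial in $G$. Its neighbourhood $D$ in $G-k$ contains $C\setminus\{a\}$. After moving $\lambda$ within $\Sigma_{Cj}^{\perp}$, we may assume $\lambda_a\ne0$. Write
$$X_a=\mu\cdot\mathbf X_D+\varepsilon_a,\qquad X_k=\lambda_aX_a+\lambda'\cdot\mathbf X_D+\varepsilon_k,$$
with $\lambda'$ supported on $C\setminus\{a\}$.

Marginalizing out $a$ gives a graph $G'$ isomorphic to $G-k$, in which $(k,l,S)$ is active. In the marginal, the regression of $X_k$ on $\mathbf X_D$ has coefficients $\nu=\lambda_a\mu+\lambda'$ and residual variance $s=\lambda_a^2\sigma_a+\sigma_k$. By induction, it remains to lift small perturbations within $\mathcal L(G',M-a)$.

Given the perturbed marginal, keep $\lambda_a$ and set
$$\mu=(\nu-\lambda')/\lambda_a,\qquad\sigma_k=s-\lambda_a^2\sigma_a.$$
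This leaves $\lambda'$ and $\sigma_a$ free near their old values. If $a$ has a partner $a^*$, we must restore $\Sigma_{aa^*}=0$. For $a^*\ne k$, this covariance is affine in $\lambda'_b$ with slope $-\Sigma_{ba^*}/\lambda_a\ne0$, for any $b\in C\setminus\{a\}$. For $a^*=k$, it equals $\mu^{\top}\Sigma_{DD}\nu+\lambda_a\sigma_a$, which is affine in $\sigma_a$ with nonzero slope. In both cases a small adjustment suffices. ∎

**Proof of Theorem 1.** i. If $ij,ik\in M$ with $j\ne k$, then (1) gives $\Sigma_{ij|k}=\Sigma_{ik|j}=0$. A shortest path from $i$ to $\{j,k\}$ shows that one of these triples is active. Hence $M$ is a matching.

If $c$ separates $u$ from $v$, then $\Sigma_{uv}\Sigma_{cc}=\Sigma_{uc}\Sigma_{cv}$. So $uv\in M$ if and only if $uc\in M$ or $cv\in M$. For a matching, this excludes all three pairs. Every pair containing a cut vertex $c$ is of the form $cv$ for such a triple, so $M$ is admissible.

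ii. Combine Lemmas 1 and 2.

iii. Let $G'$ be an induced cycle of length at least four, with consecutive vertices $1,2,3,4$, and let $M'=\{12,34\}$. Suppose this is realizable, and pass to the marginal on these four vertices. There $K_{13}=K_{24}=0$. For $A=\{2,3\}$ and $B=\{1,4\}$ we get $\operatorname{tr}(\Sigma_{AB}K_{BA})=0$, so $\operatorname{tr}(\Sigma_{AA}K_{AA})=2$. But
$$K_{AA}=(\Sigma_{AA}-\Sigma_{AB}\Sigma_{BB}^{-1}\Sigma_{BA})^{-1}\succeq\Sigma_{AA}^{-1}.$$
The trace forces equality, hence $\Sigma_{AB}=0$, which contradicts $\Sigma_{13}\neq0$. This last step is a special case of Theorem A of Boege *et al.* (2021). ∎

We turn to the graphs used in Theorems 2 and 3. Start from a connected graph $H$. For some pairwise disjoint edges $a_Pb_P$ of $H$, add a path from $a_P$ to $b_P$ through new vertices. The ordered set $P$ of these new vertices is an *ear*. Let $G$ be the resulting graph, and let $\mathcal L^*(G)$ be the open subset of $\mathcal L(G)$ where $K$ is nonzero on all added edges. The next lemma is a form of the classical formula for the inverse of a tridiagonal matrix (Gantmacher and Krein (2002)).

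**Lemma 3.** A distribution belongs to $\mathcal L^*(G)$ if and only if its marginal on $H$ belongs to $\mathcal L(H)$ and it has a representation
$$X_v=\alpha_v\Big(X_{a_P}+\theta_vX_{b_P}+\sqrt{\tau_P}\,W_P(|\theta_v|)\Big)\qquad(v\in P)\tag{3}$$
on every ear $P$. Here $\alpha_v\ne0$ and $\tau_P>0$. Along each ear, the $\theta_v$ are nonzero, have one sign, and increase strictly in absolute value. The $W_P$ are standard Brownian motions, independent of each other and of $\mathbf X_H$. The parameters depend continuously on $\Sigma$.

*Proof.* Number the path $a_P=0,1,\dots,m,m+1=b_P$. Assume (3), and rescale so that $\alpha_s=1$ and $\theta_s>0$. Put $\theta_0=0$. The quadratic form in the conditional density of the ear is $\tau_P^{-1}$ times
$$\sum_{s=1}^m\frac{(x_s-x_{s-1})^2}{\theta_s-\theta_{s-1}}-2x_{m+1}(x_m-x_0)+\theta_mx_{m+1}^2.$$
Its cross terms are those of the path and of the edge $a_Pb_P$, as required.

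Conversely, let $\Sigma\in\mathcal L^*(G)$. Its marginal on $H$ lies in $\mathcal L(H)$, and the ears are conditionally independent given $\mathbf X_H$. Change signs of variables so that $K$ is negative along the path. Then $K_{PP}^{-1}$ has positive entries, so
$$E(X_s\mid\mathbf X_H)=\alpha_sX_0+\beta_sX_{m+1},\qquad\alpha_s,\beta_s>0.$$
Put $(\alpha_0,\beta_0)=(1,0)$ and $(\alpha_{m+1},\beta_{m+1})=(0,1)$. Both sequences satisfy the three-term recurrence given by rows $1,\dots,m$ of $K$. Hence
$$\omega=-K_{s,s+1}(\alpha_s\beta_{s+1}-\alpha_{s+1}\beta_s)$$
does not depend on $s$, and $s=0$ shows that $\omega>0$. Thus $\theta_s=\beta_s/\alpha_s$ increases strictly. The recurrence also gives
$$(K_{PP}^{-1})_{st}=\beta_s\alpha_t/\omega=\alpha_s\alpha_t\theta_s/\omega\qquad(s\le t).$$
This is (3) with $\tau_P=1/\omega$, and these formulas are continuous in $\Sigma$. ∎

We call $\theta_v$ the *position* of $v$. Let $k\in P$ and $l\in Q$ lie in different ears, and let $S$ avoid $P\cup Q$. Then (3) gives
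$$\Sigma_{kl|S}=\alpha_k\alpha_l\,(1,\theta_k)\,B^S_{PQ}\,(1,\theta_l)^{\top},\tag{4}$$
where $B^S_{PQ}$ is the covariance of $(X_{a_P},X_{b_P})$ with $(X_{a_Q},X_{b_Q})$ given $\mathbf X_S$. We omit $S$ when it is empty.

**Lemma 4.** Let $M$ be a matching in which each pair joins two different ears. Let $\mathcal Z$ be the set of $\Sigma\in\mathcal L^*(G)$ that vanish on $M$ and have $B_{PQ}$ invertible whenever a pair joins $P$ and $Q$. If $\mathcal Z\ne\emptyset$, then $(G,M)$ is realizable.

*Proof.* We claim that $\Sigma_{kl|S}\ne0$ on a dense subset of $\mathcal Z$, for every active triple other than $(i,j,\emptyset)$ with $ij\in M$. This implies the lemma. We use two operations.

*Sliding.* Let $\Sigma\in\mathcal Z$, let $\widetilde\Sigma\in\mathcal L(G)$ be close to it, and let $D$ consist of one vertex from each pair. Consider a pair $ij$ with $i\in P$ and $j\in D\cap Q$. At $\Sigma$, the vector $(1,\theta_i)B_{PQ}$ is nonzero and orthogonal to $(1,\theta_j)$, so its second entry is nonzero. We can therefore restore $\widetilde\Sigma_{ij}=0$ by a small change of $\theta_j$. Doing so for every pair gives a point of $\mathcal Z$ near $\Sigma$, with the same marginal as $\widetilde\Sigma$ outside $D$. Taking $\widetilde\Sigma$ faithful proves the claim whenever $\{k,l\}\cup S$ contains no pair.

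*Discarding.* Let $R$ be an ear containing neither $k$ nor $l$. Varying $\tau_R$ keeps us in $\mathcal Z$. The function $\Sigma_{kl|S}$ is rational in $\tau_R$ and tends to $\Sigma_{kl|S\setminus R}$ as $\tau_R\to\infty$. So the claim for $(k,l,S\setminus R)$ implies the claim for $(k,l,S)$.

Together these operations prove the claim unless $k$ and $l$ lie in different ears $P$ and $Q$. We now assume that they do.

Suppose that $S$ meets $P$. A path from $k$ to $l$ avoiding $S$ leaves $P$ through an end $a\in\{a_P,b_P\}$, and $S$ blocks the other direction. By (1),
$$\Sigma_{kl|S}=\Sigma_{ka|S}\Sigma_{al|S}/\Sigma_{aa|S},$$
and both factors have been treated. The same argument applies to $Q$.

So let $S$ avoid $P\cup Q$. If $kl\notin M$, discarding all the other ears leaves no pair, and we are done. If $kl\in M$, we discard ears so that $S$ remains nonempty and meets at most one ear. We can then choose $D$ to contain $l$ and to avoid $S\cup\{k\}$.

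Take a faithful $\widetilde\Sigma$ near $\Sigma$. Its matrix $B=B_{PQ}$ is invertible, and $B^S=B^S_{PQ}$ is nonzero by (4). If $B^S$ is a multiple of $B$, increase $K_{ss}$ slightly for one $s\in S$. This leaves $B^S$ unchanged. Since $\widetilde\Sigma$ has no zero entry, it changes $B$ by a matrix of rank exactly one. So we may assume that $B^S$ is not a multiple of $B$.

The vectors $(1,\theta_k)B$ and $(1,\theta_k)B^S$ are then linearly independent for all but at most two values of $\theta_k$. Move $\theta_k$ slightly to avoid these values, and slide the vertices of $D$. Neither step changes $B$ or $B^S$. Now $(1,\theta_l)$ is orthogonal to the first vector, hence not to the second, and $\Sigma_{kl|S}\ne0$. ∎

Numbers will be represented by the cross-ratio
$$\chi(y_1,y_2,y_3,y_4)=\frac{(y_2-y_1)(y_4-y_3)}{(y_3-y_2)(y_4-y_1)}$$
of four points in cyclic order on the real projective line. It is positive and projectively invariant. Reversing the four arguments preserves it, and rotating them by one step inverts it. It increases strictly when the disjoint arcs $[y_1,y_2]$ and $[y_3,y_4]$ are enlarged. By enlarging both arcs at both ends we can reach any larger value, and by shrinking them any smaller positive value. For vertices of one ear, $\chi$ denotes the cross-ratio of their positions.

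**Lemma 5.** Let $M$ be a matching and $\Sigma\in\mathcal L^*(G)\cap\mathcal L(G,M)$.

i. If $u_1w_1,\dots,u_4w_4$ are distinct pairs of $M$, with the $u_s$ in one ear and the $w_s$ in another, then $\chi(u_1,\dots,u_4)=\chi(w_1,\dots,w_4)$.

ii. If $v_1,\dots,v_4$ occur in this order on an ear and have cross-ratio $\chi$, then the squared partial correlation of $X_{v_2}$ and $X_{v_3}$ given $X_{v_1},X_{v_4}$ is $\chi/(1+\chi)$.

*Proof.* i. Use (4). The matrix $B_{PQ}$ is nonzero because $M$ is a matching. If it had rank one, the form would be a product of two nonzero affine functions, and could vanish on at most two of the four pairs. So it is invertible, and its zero set is the graph of a projective map.

ii. By (3), up to scaling, the two conditional residuals are the values at $\theta_{v_2},\theta_{v_3}$ of a Brownian bridge between $\theta_{v_1}$ and $\theta_{v_4}$. Writing $\theta_s$ for $\theta_{v_s}$, their squared correlation is
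$$\frac{(\theta_2-\theta_1)(\theta_4-\theta_3)}{(\theta_3-\theta_1)(\theta_4-\theta_2)}=\frac{\chi}{1+\chi}.\qquad∎$$

A vertex has only one partner, so we cannot copy the same cross-ratio repeatedly. We work with inequalities instead. A *comparison system* has positive unknowns $x_e,y_e$ for $1\le e\le N$. Its *terms* are
$$x_e,\qquad y_e,\qquad z_e=x_e(1+y_e),$$
and their reciprocals. The system is a finite list of strict inequalities between terms.

**Lemma 6.** Consider an arithmetic circuit with positive inputs, the constant 1, and gates for sums, products and reciprocals, together with strict inequalities between its values. In polynomial time one can construct a comparison system of proportional size that is solvable if and only if these inequalities are. The inputs occur among the $x_e$, and every solution of the system gives inputs satisfying the inequalities.

*Proof.* Put $F(x,y)=x(1+y)$. The identities
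$$xy=\frac1{F\big(1/F(x,y),\,1/y\big)},\qquad x+y=F(x,\,y/x)$$
let us assume that all gates are reciprocals or $F$. To each value $g$ we assign terms $g^-,g^+$ such that the system forces $g^-\le g\le g^+$. Each step below that introduces an index uses a new one.

- For an input, take $g^-=g^+=x_e$.
- For the constant 1, impose $1/x_e<x_e$, and take $g^-=1/x_e$ and $g^+=x_e$.
- For $h=1/g$, take $h^-=1/g^+$ and $h^+=1/g^-$.
- For $h=F(f,g)$, impose $x_e<f^-$, $y_e<g^-$, $f^+<x_{e'}$ and $g^+<y_{e'}$. Take $h^-=z_e$ and $h^+=z_{e'}$.

Finally, replace each required inequality $g<h$ by $g^+<h^-$. Since $F$ increases in both arguments, a solution of the system gives valid inputs. Conversely, given valid inputs, satisfy each auxiliary inequality with ratio $1+\delta$. As $\delta\to0$, every $g^\pm$ tends to $g$, so the final inequalities hold for small $\delta$. ∎

**Proof of Theorem 2.** Solvability over $\mathbb R$ of a system of strict polynomial inequalities with integer coefficients is $\exists\mathbb R$-complete (Schaefer and Štefankovič (2017); see Matoušek (2014), Proposition 3.5). Represent every variable and intermediate value as a difference of two positive numbers. Lemma 6 then gives an equivalent comparison system, say with $N$ indices and $r$ inequalities.

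*The graph.* Take vertices $t_1,\dots,t_{4(N+r)}$, and join $t_i$ to $t_j$ when $0<|i-j|\le2$. The $N+r$ edges $t_{4h-2}t_{4h}$ are disjoint and lie on the outer cycle of this outerplanar graph. On $N$ of them, attach *main ears* $P_1,\dots,P_N$.

Assign each remaining one of these edges to an inequality. If this edge is $ab$, add five vertices, each joined to two *parents*:

| vertex | $c$ | $d_1$ | $d_2$ | $f_1$ | $f_2$ |
|---|---|---|---|---|---|
| parents | $a,b$ | $a,c$ | $c,d_1$ | $b,c$ | $c,f_1$ |

Attach an ear $Q$ on $d_1d_2$ and an ear $\bar Q$ on $f_1f_2$. Every addition is made on an outer edge. So $G$ is 2-connected and outerplanar, and its degrees are at most 6. Let $H$ be $G$ without its ears.

*The ears and the matching.* The ear $P_e$ contains five *anchors* $o_1,\dots,o_5$, in this order. We represent terms by quadruples of anchors:
$$x_e:(o_2,o_3,o_4,o_5),\qquad y_e:(o_1,o_2,o_3,o_5),\qquad z_e:(o_1,o_3,o_4,o_5).$$
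A reciprocal is represented by rotating the quadruple one step. Send $o_5$ to infinity, and let $g_1,g_2,g_3$ be the successive gaps between the other anchors. The three cross-ratios are $g_2/g_3$, $g_1/g_2$ and $(g_1+g_2)/g_3$. Thus the first two are arbitrary positive numbers, and the third is $x_e(1+y_e)$.

Consider an inequality $T<\bar T$, with quadruples $q$ and $\bar q$. In the ear of $q$, insert $u_1$ before $q_1$, $u_2$ after $q_2$, $u_3$ before $q_3$, and $u_4$ after $q_4$. In the ear of $\bar q$, insert $\bar u_1,\dots,\bar u_4$ at $\bar q_1,\dots,\bar q_4$, with "before" and "after" exchanged. Each anchor and the vertices inserted at it form a consecutive segment of the ear. Vertices inserted on the same side of an anchor are put in any fixed order.

The ear $Q$ consists of eight vertices in the order
$$w_1^+,\ w_1^-,\ w_2^-,\ w_2^+,\ w_3^+,\ w_3^-,\ w_4^-,\ w_4^+,$$
and $\bar Q$ consists of vertices $\bar w_s^\pm$ in the same order. Put into $M$ the twelve pairs
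$$u_sw_s^-,\qquad w_s^+\bar w_{5-s}^-,\qquad\bar w_s^+\bar u_s\qquad(1\le s\le4).$$
Doing this for every inequality gives a matching, and $n=9N+33r$.

*From a distribution to a solution.* In any regular Gaussian distribution with this $G$ and $M$, Lemma 5(i) and the orders on the ears give
$$\chi(q)<\chi(u)=\chi(w^-)<\chi(w^+)=\chi(\bar w^-)<\chi(\bar w^+)=\chi(\bar u)<\chi(\bar q).\tag{5}$$
So the cross-ratios of the anchors solve the system.

*From a solution to positions.* Conversely, suppose that the system has a solution. We place the ear vertices on the oriented projective line of directions in $\mathbb R^2$. Put the anchors of each main ear in positive cyclic order, with the prescribed cross-ratios. Put the inserted vertices in their prescribed order, so close to their anchors that $\chi(u)<\chi(\bar u)$ for every inequality.

Let $J$ be rotation through a right angle. Set $w_s^-=Ju_s$ and $\bar w_s^+=J\bar u_s$. Enlarge the arcs of $w^-$ and shrink those of $\bar w^+$ to obtain quadruples $w^+$ and $\bar w^-$ with equal cross-ratios. The vertices of each ear are now distinct and in positive cyclic order.

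There is an orientation-reversing projective map sending $w_s^+$ to $\bar w_{5-s}^-$ for all $s$. Let $\Psi$ be its matrix and put $A=(J\Psi)^{\top}$. Then
$$(w_s^+)^{\top}A\,\bar w_{5-s}^-=0.\tag{6}$$
Since $\det A<0$, the matrix $A$ has a nonzero real eigenvalue. After scaling, we can thus write $A=I+\varphi\psi^{\top}$. Perturb $\varphi$ and $\psi$, if necessary, to make them linearly independent, and redefine $\bar w^-$ by (6). A small perturbation preserves the cyclic orders and the invertibility of $A$.

*From positions to a distribution.* We assign a nonzero vector $p_v\in\mathbb R^2$ to each vertex of $H$. For each inequality, choose $p_a,p_b,p_c$ with
$$p_a\cdot\varphi=0,\qquad p_b\cdot\psi=0,\qquad p_c\cdot\varphi=p_c\cdot\psi=1.$$
These three vectors are pairwise independent.

For each ear $P$, choose $p_{a_P}$ and $p_{b_P}$ so that $a_P$, the vertices of $P$, and $b_P$ are in positive cyclic order. We can do this with $p_{d_1}$ and $p_{f_1}$ not parallel to $p_c$. Each $v\in P$ then has direction $p_{a_P}+\theta_vp_{b_P}$, with the $\theta_v$ as in Lemma 3. Finally, for odd $i$, choose $p_{t_i}$ parallel to no $p_{t_j}$ with $j$ even.

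Let $\xi$ be a standard Gaussian vector in $\mathbb R^2$. For each inequality, take a further independent standard Gaussian variable $\eta$. Define
$$Y_{t_i}=p_{t_i}\cdot\xi,\qquad Y_c=p_c\cdot\xi+\eta,$$
$$Y_{d_i}=p_{d_i}\cdot(\xi+\eta\varphi),\qquad Y_{f_i}=p_{f_i}\cdot(\xi+\eta\psi).$$
For $i\ge3$, let the parents of $t_i$ be $t_{i-2}$ and $t_{i-1}$. The formula for $Y_{d_i}$ also holds at $a$ and $c$, and the formula for $Y_{f_i}$ also holds at $b$ and $c$. Hence every variable after $Y_{t_1},Y_{t_2}$ is a linear combination of its two parents, plus $\eta$ in the case of $Y_c$.

Add independent noise of variance $\delta$ to each of these recursive equations. Parents are adjacent, so (2) gives a distribution in $\mathcal L(H)$. Its covariance matrix tends to that of $\mathbf Y$ as $\delta\to0$. Extend it to the ears by (3), with the positions above and $\alpha_v=\tau_P=1$.

In the limit, the form (4) between a main ear and an ear $Q$ or $\bar Q$ is the scalar product of the direction vectors. Between $Q$ and $\bar Q$ it is the form $A$. These forms are nondegenerate and vanish on the pairs of $M$. For small $\delta$, we can therefore slide one vertex of each pair, as in Lemma 4, to make the equations exact. Thus $\mathcal Z\ne\emptyset$, and $(G,M)$ is realizable. ∎

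**Proof of Theorem 3.** Starting from $1/(1+1)$, compute $2^{-2^j}$ by $j\ge2$ squarings. Require an input $x$ to be smaller than this number. Lemma 6 and the preceding construction give a realizable pair with $j\le n\le Cj$, for an absolute constant $C$.

In any regular Gaussian distribution with this $G$ and $M$, (5) and Lemma 6 show that the anchors representing $x$ have cross-ratio less than $2^{-2^j}$. By Lemma 5(ii), the partial correlation of $o_3,o_4$ given $o_2,o_5$ satisfies $0<|\rho|<2^{-2^{j-1}}$. Take $\kappa=1/(2C)$. ∎

The chain (5) does not use $g$-faithfulness. So, on the class of Theorem 2, it is also $\exists\mathbb R$-hard to decide whether any positive definite matrix has the given $G$ and $M$. That problem lies in $\exists\mathbb R$, and is therefore $\exists\mathbb R$-complete. We have not proved that $g$-faithful realizability lies in $\exists\mathbb R$ in general, since its definition involves exponentially many conditioning sets.
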